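# A short proof of the convergence time bounds for the Gibbs sampler in binary image restoration

Claude

*Autonomous unpublished manuscript*

## Summary

Gibbs (2000) bounded the convergence time of the random scan Gibbs sampler for a binary image of $N$ pixels, with an Ising prior, by an explicit constant times $N^2$. Her result covers every interaction strength on a line without data. In any dimension it covers an explicit range of strengths, with no data, random flips or normal noise. We derive all four cases, on her full ranges and with smaller constants, from one short induction on the number of iterations. The induction counts the pixels that determine an event, and needs no coupled chains, monotonicity, path metric or stopping time. It also gives the order $N\log N$ on these ranges, as is already known from other methods.

*Some key words:* Bayesian image restoration; Convergence time; Gibbs sampler; Ising model; Total variation distance.

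## 1 Introduction

A user of the Gibbs sampler needs to know how long to run it. For binary images with an Ising prior, Gibbs (2000) gave an answer that can be computed in advance. Her main result has four versions, her Theorems 2–5. Their proofs combine a monotone coupling, two distance functions, tables of local configurations, optional stopping and an inequality of Aldous (1983). Explicit bounds of order $N\log N$ were obtained by Gibbs (2004). They also follow from path coupling (Bubley & Dyer, 1997; Dyer, Goldberg & Jerrum, 2009; Levin & Peres, 2017, Ch. 15).

All of these arguments first control an auxiliary distance between configurations and then convert it to total variation. We work directly with the events in the definition of total variation. To know whether an event holds after an update, one asks a question about the image before the update. If the update consults fewer than one pixel on average, the earlier question involves fewer pixels on average. A question that involves no pixels has the same answer for every starting image. Theorem 1 makes this precise.

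The contribution is the proof. Its ideas come from earlier work on backward constructions and noisy circuits, which is credited in § 3.3.

Section 2 fixes the model and § 3 gives the induction. Theorems 2–5, in §§ 4 and 5, are numbered so that each implies the theorem of Gibbs (2000) with the same number. Her Theorem 1 is an auxiliary lemma that we do not need. Section 6 recovers her bound for exact sampling, and the Appendix checks the hypothesis of Theorem 1 in each model. No outside result is used in the proofs.

## 2 The model and the sampler

An image is a point $x$ of $\Omega=\{-1,+1\}^N$. Pixel $i$ has a set $\partial i$ of at most $n$ neighbours, where $n\ge1$, so edge and corner pixels are included. The target distribution is

$$
\pi(x)\propto\exp\Big(\beta\sum_{\langle i,j\rangle}x_ix_j+\sum_i h_ix_i\Big),\qquad \beta\ge0, \tag{1}
$$

where the first sum runs over neighbouring pairs. The Ising prior has $h_i=0$, and the data enter the posterior through the $h_i$.

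One iteration selects a pixel $i$ uniformly and sets it to $+1$ with its full conditional probability

$$
p_i(x)=\frac12\Big\{1+\tanh\Big(h_i+\beta\sum_{j\in\partial i}x_j\Big)\Big\}, \tag{2}
$$

and to $-1$ otherwise. The transition matrix $P$ satisfies $\pi P=\pi$.

## 3 Bounding the convergence time

### 3.1 Definitions

Fix $0<\epsilon<1$. The convergence time $\tau(\epsilon)$ is the least $t_0$ such that

$$
|P^t(x,A)-\pi(A)|\le\epsilon\qquad\text{for all } x\in\Omega,\ A\subseteq\Omega,\ t\ge t_0 .
$$

A set $S$ of pixels *determines* a function $g$ on $\Omega$ if $g(x)=g(x')$ whenever $x$ and $x'$ agree on $S$. Let $s(g)$ be the smallest size of such a set. For an event $A$, write $s(A)$ for $s(1_A)$. Thus $s(A)\le N$, and $s(A)=0$ only when $A$ is $\emptyset$ or $\Omega$.

A *rule* for pixel $i$ is a random function $g_i:\Omega\to\{-1,+1\}$ such that $\mathrm{pr}\{g_i(x)=+1\}=p_i(x)$ for every $x$. Updating pixel $i$ amounts to drawing $g_i$ and replacing $x_i$ by $g_i(x)$.

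### 3.2 Counting the pixels that determine an event

**Theorem 1.** *Suppose that every pixel has a rule with $E\,s(g_i)\le\theta<1$, and put $\rho=1-(1-\theta)/N$. Then, for all distributions $\mu,\nu$ on $\Omega$, all events $A$ and all $t\ge0$,*

$$
|\mu P^t(A)-\nu P^t(A)|\le\rho^t s(A). \tag{3}
$$

*Consequently*

$$
\tau(\epsilon)\le\Big\lceil\frac{N\log(N/\epsilon)}{1-\theta}\Big\rceil\le\frac{N^2(1+\log\epsilon^{-1})}{1-\theta}. \tag{4}
$$

*Proof.* For $t=0$, the left side of (3) is at most 1, and it vanishes if $s(A)=0$. Assume that (3) holds at time $t$ for every event, and let $S$ be a set of $s(A)$ pixels that determines $A$.

Draw a uniform pixel $I$ and then $g_I$. Let $B$ be the set of images $x$ that lie in $A$ once $x_I$ is replaced by $g_I(x)$. If $I\notin S$, then $B=A$. If $I\in S$, then $B$ is determined by $S\setminus\{I\}$ together with any set that determines $g_I$. Hence

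$$
E\,s(B)\le s(A)+\frac{s(A)}{N}(\theta-1)=\rho\,s(A).
$$

Since $P(x,A)=\mathrm{pr}(x\in B)$ for every $x$,

$$
|\mu P^{t+1}(A)-\nu P^{t+1}(A)|=\big|E\{\mu P^t(B)-\nu P^t(B)\}\big|\le\rho^tE\,s(B)\le\rho^{t+1}s(A).
$$

This proves (3). Taking $\mu$ to be a point mass and $\nu=\pi$ gives $|P^t(x,A)-\pi(A)|\le Ne^{-(1-\theta)t/N}$, which yields the first inequality in (4). The second follows from $\lceil u\rceil\le u+1$ and $1+\log N\le N$. $\square$

### 3.3 Relation to other proofs

The bound (4) is not new. The influence of pixel $j$ on pixel $i$ is at most the probability that $g_i$ depends on $j$. Our hypothesis therefore implies the condition of Dobrushin (1968), under which Dyer et al. (2009, Lemma 17) obtain the same bound by path coupling. That condition can hold on a larger range of $\beta$ than ours.

The closest earlier arguments trace the dependence of a site backwards in time. Häggström & Steif (2000) exploit updates that ignore the neighbours. Galves, Löcherbach & Orlandi (2010, Proposition 3) show that a backward process of sites dies out when an update consults fewer than one site on average. Both rules in our Appendix are described, for zero field, by Lubetzky & Sly (2015, § 2.1). Induction on the distance between marginals on a given number of coordinates was used by Razborov (2004) for noisy quantum circuits. Theorem 1 combines an induction of his kind with the first-moment calculation for the backward process. As a result, the backward process, its extinction time and the forward reconstruction of the spins never have to be defined.

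The shortest alternative we know has four steps:

1. Run two chains on shared random numbers.
2. Derive a recursion for the probability that they disagree at each pixel.
3. Sum over the pixels.
4. Apply the coupling inequality.

That proof is also brief, so the saving is in ingredients more than in length. Our rules could be used to couple two chains, but no joint law is needed. A single count replaces the recursion, and no conversion is required at the end, because (3) already bounds total variation.

## 4 The case of no data

### 4.1 One dimension

**Theorem 2.** *Let the pixels form a line with free ends, each neighbouring the adjacent pixels, and let all $h_i=0$. For every $\beta\ge0$, (4) holds with $\theta=\tanh2\beta$. In particular,*

$$
\tau(\epsilon)\le N^2\,\frac{e^{2\beta}+e^{-2\beta}}{2e^{-2\beta}}\,(1+\log\epsilon^{-1}).
$$

The proofs of Theorems 2–5 are in the Appendix. In each theorem, the bound of order $N^2$ is that of Gibbs (2000) divided by $2e$.

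### 4.2 Arbitrary dimension

**Theorem 3.** *Let each pixel have at most $n$ neighbours, and let all $h_i=0$. Then (4) holds with $\theta=n\tanh(n\beta)$ whenever this is less than 1. In particular, for $0\le\beta\le(2n)^{-1}\log\{(n+2)/n\}$,*

$$
\tau(\epsilon)\le N^2\,\frac{e^{n\beta}+e^{-n\beta}}{(n+2)e^{-n\beta}-ne^{n\beta}}\,(1+\log\epsilon^{-1}).
$$

Here and below, a bound with zero denominator is read as $+\infty$. This happens only at the upper endpoint of the range of $\beta$, where (4) is still finite.

For a $32\times32$ image with $n=4$, $\beta=0.05$ and $\epsilon=0.01$, the first bound in (4) is below $57\,000$ iterations. The bound of Gibbs (2000) is about $2.4\times10^9$.

## 5 The case with observed data

### 5.1 Random flips

For $k\ge2$, define

$$
q(k)=\frac{e^{2n\beta}-e^{-2n\beta}}{k+e^{2n\beta}+e^{-2n\beta}},\qquad
\beta^*(k)=\frac1{2n}\log\frac{k+\{k^2+4n(n+2)\}^{1/2}}{2n}.
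$$

**Theorem 4.** *Let each pixel have at most $n$ neighbours and be observed with the wrong sign, independently, with probability $\alpha\in(0,1)$. Put $k=(1-\alpha)/\alpha+\alpha/(1-\alpha)$. For the posterior under the Ising prior, (4) holds with $\theta=nq(k)$ whenever this is less than 1. In particular, for $0\le\beta\le\beta^*(k)$,*

$$
\tau(\epsilon)\le N^2\,\frac{k+e^{2n\beta}+e^{-2n\beta}}{k-ne^{2n\beta}+(n+2)e^{-2n\beta}}\,(1+\log\epsilon^{-1}). \tag{5}
$$

If $\alpha$ is 0 or 1, each update writes the value dictated by the data. Theorem 1 then applies with $\theta=0$ for every $\beta$, which is the case $k=\infty$ of (5).

### 5.2 Additive normal noise

**Theorem 5.** *Let each pixel have at most $n$ neighbours, and let the observations $y_i$ be independent $N(x_i,\sigma^2)$ variables given $x$, with $\sigma>0$. Put $y_{\min}=\min_i|y_i|$ and $k=2\cosh(2y_{\min}/\sigma^2)$. For the posterior under the Ising prior, (4) holds with $\theta=nq(k)$ whenever this is less than 1. In particular, (5) holds for $0\le\beta\le\beta^*(k)$.*

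## 6 The expected number of steps for exact sampling

Start one chain at the image that is $+1$ everywhere and another at the image that is $-1$ everywhere. At each iteration give them the same pixel $i$ and the same uniform number $U$, and let each set pixel $i$ to $+1$ when $U\le p_i(x)$. Let $T$ be the first time that they agree.

The functions $p_i$ are increasing, so the chains stay ordered. They therefore disagree at pixel $i$ with probability equal to the difference of their probabilities of the event $\{x_i=+1\}$. Under the hypothesis of Theorem 1, (3) bounds this difference by $\rho^t$. Thus

$$
\mathrm{pr}(T>t)\le N\rho^t,\qquad E(T)\le\sum_{t\ge0}N\rho^t=\frac{N^2}{1-\theta}.
$$

Reversing the order of $t$ independent updates does not change their joint law. The same bounds therefore hold for the backward coalescence time in coupling from the past (Propp & Wilson, 1996). With the values of $\theta$ above, this recovers the bounds in § 6 of Gibbs (2000).

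## Appendix

### Proofs of the theorems in §§ 4 and 5

*Proof of Theorem 2.* Let $d\le2$ be the number of neighbours of pixel $i$. With probability $\tanh(d\beta)$, let $g_i$ copy a uniformly chosen neighbour. Otherwise let $g_i$ be a constant chosen by a fair coin.

The sum of the neighbouring values is $0$ or $\pm d$, so in each case the mean of $g_i(x)$ is $\tanh(\beta\sum_{j\in\partial i}x_j)$. By (2), $g_i$ is a rule, and $E\,s(g_i)=\tanh(d\beta)\le\tanh2\beta$. Now apply Theorem 1, noting that $1-\tanh2\beta=2e^{-2\beta}/(e^{2\beta}+e^{-2\beta})$. $\square$

*Proof of Theorems 3–5.* By Bayes' theorem, the three targets have the form (1) with, respectively,

$$
h_i=0,\qquad h_i=\frac{y_i}{2}\log\frac{1-\alpha}{\alpha},\qquad h_i=\frac{y_i}{\sigma^2},
$$

where $y_i$ is the observed value of pixel $i$. Put $k=2$ in Theorem 3. Then $2\cosh2h_i\ge k$ for all $i$ in all three cases.

Take $U$ uniform on $(0,1)$, and let $g_i(x)=+1$ exactly when $U\le p_i(x)$. By (2), all values of $p_i$ lie in an interval of length

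$$
\frac{\tanh(h_i+n\beta)-\tanh(h_i-n\beta)}2=\frac{\sinh2n\beta}{\cosh2h_i+\cosh2n\beta}\le q(k).
$$

The function $g_i$ is always determined by $\partial i$, and it is constant unless $U$ falls in this interval. So $E\,s(g_i)\le nq(k)$, and Theorem 1 gives (4) whenever $nq(k)<1$.

It remains to match the stated constants. With $z=e^{2n\beta}$,

$$
1-nq(k)\ \ge\ 1-(n+1)q(k)=\frac{k-nz+(n+2)z^{-1}}{k+z+z^{-1}}. \tag{6}
$$

The right side is nonnegative exactly when $nz^2-kz-(n+2)\le0$, that is, when $\beta\le\beta^*(k)$. On this range $nq(k)\le n/(n+1)<1$, and (4) and (6) give (5).

Finally, $q(2)=\tanh n\beta$ and $\beta^*(2)=(2n)^{-1}\log\{(n+2)/n\}$. For $k=2$ the right side of (6) equals $\{(n+2)e^{-n\beta}-ne^{n\beta}\}/(e^{n\beta}+e^{-n\beta})$, which gives the form stated in Theorem 3. $\square$

## References

ALDOUS, D. (1983). Random walks on finite groups and rapidly mixing Markov chains. In *Séminaire de Probabilités XVII*, Lecture Notes in Mathematics **986**, pp. 243–97. Berlin: Springer.

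BUBLEY, R. & DYER, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. In *Proc. 38th IEEE Symp. Foundations of Computer Science*, pp. 223–31.

DOBRUSHIN, R. L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Prob. Applic.* **13**, 197–224.

DYER, M., GOLDBERG, L. A. & JERRUM, M. (2009). Matrix norms and rapid mixing for spin systems. *Ann. Appl. Prob.* **19**, 71–107.

GALVES, A., LÖCHERBACH, E. & ORLANDI, E. (2010). Perfect simulation of infinite range Gibbs measures and coupling with their finite range approximations. *J. Statist. Phys.* **138**, 476–95. Numbering as in arXiv:0904.1845.

GIBBS, A. L. (2000). Bounding the convergence time of the Gibbs sampler in Bayesian image restoration. *Biometrika* **87**, 749–66.

GIBBS, A. L. (2004). Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration. *Stoch. Models* **20**, 473–92.

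HÄGGSTRÖM, O. & STEIF, J. E. (2000). Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combinat. Prob. Comp.* **9**, 425–39.

LEVIN, D. A. & PERES, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Providence, RI: American Mathematical Society.

LUBETZKY, E. & SLY, A. (2015). An exposition to information percolation for the Ising model. *Ann. Fac. Sci. Toulouse Math.* **24**, 745–61. arXiv:1501.00128.

PROPP, J. G. & WILSON, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algor.* **9**, 223–52.

RAZBOROV, A. A. (2004). An upper bound on the threshold quantum decoherence rate. *Quantum Info. Comp.* **4**, 222–8. arXiv:quant-ph/0310136.
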